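# The exact threshold for optimal cross-validated model averaging with responses missing at random

Claude

*Autonomous unpublished manuscript*

## 1. Properties of the cross-validated weight vector $\hat\omega$

In this section, we determine how large the oracle risk must be for the weighted delete-one cross-validation of Xie, Yan and Tang (2021) to be asymptotically optimal. With $S$ candidate models, their Theorem 1 needs an oracle risk of larger order than $S^2\sqrt n$. For the same estimator, we show that a diverging oracle risk above $(1+\eta)\bar\sigma^2S^3$ is enough, where $\bar\sigma^2$ is the largest weighted error variance and $\eta>0$ is arbitrary. Much less is enough when the models overlap weakly. Section 2 shows that no rule for choosing the weights can replace $1+\eta$ by $1-\eta$. Section 3 extends the optimality to a loss that includes the nonrespondents.

Let $Y_i=\mu_i+\varepsilon_i$ for $i=1,\dots,n$, where $\mu_i$ is the conditional mean given the covariates. Put $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. Let $\mathcal F$ be the $\sigma$-field generated by the covariates and the $\delta_i$. The fitted selection probabilities $\hat\pi_i$ and the $n\times p_s$ design matrices $X_s$, $s=1,\dots,S$, are $\mathcal F$-measurable. Thus, as in the proof of Xie, Yan and Tang, the candidate models do not depend on the errors.

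Write $\hat W=\mathrm{diag}(\delta_i/\hat\pi_i)$ and $\hat\mu_s=X_s(X_s^\top\hat WX_s)^{-1}X_s^\top\hat WY$. Let $\tilde\mu_s$ be the vector of the corresponding delete-one predictions, with the $\hat\pi_i$ held fixed. Following Ando and Li (2014), the weights range over $\mathcal W=[0,1]^S$. Put $\hat\mu(\omega)=\sum_s\omega_s\hat\mu_s$ and $\tilde\mu(\omega)=\sum_s\omega_s\tilde\mu_s$, and let $\hat\omega$ minimize
$$
\mathrm{WCV}(\omega)=\{Y-\tilde\mu(\omega)\}^\top\hat W\{Y-\tilde\mu(\omega)\}
$$
over $\mathcal W$. The loss, the risk and their oracle values are
$$
L(\omega)=\{\hat\mu(\omega)-\mu\}^\top\hat W\{\hat\mu(\omega)-\mu\},\qquad R(\omega)=E\{L(\omega)\mid\mathcal F\},
$$
$$
\ell_n=\inf_{\omega\in\mathcal W}L(\omega),\qquad \xi_n=\inf_{\omega\in\mathcal W}R(\omega).
$$

Let $H_s$ be the orthogonal projection onto the column space of $\hat W^{1/2}X_s$, with diagonal entries $h^s_{ii}$. Let $\bar H=\sum_sH_s$ have rank $r$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. With $\sigma_i^2=E(\varepsilon_i^2\mid\mathcal F)$, define
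$$
\Psi=\sum_{j\le S}\lambda_j^2,\qquad \bar\sigma^2=\max_i\delta_i\sigma_i^2/\hat\pi_i .
$$
Then $1\le\lambda_1\le S$, $\Psi\le S\lambda_1^2\le S^3$ and $\Psi\le\lambda_1\sum_sp_s$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

In the assumptions, $K$ is a fixed constant, inequalities hold with probability tending to one, and limits are in probability.

**Assumption 1.** (i) Given $\mathcal F$, the errors are independent with mean zero, and $\max_i\sigma_i^2\le K$. (ii) $\min_iE(|\varepsilon_i|\mid\mathcal F)\ge1/K$.

Missingness at random enters through Assumption 1(i), and Assumption 1(ii) excludes degenerate errors. No moment above the second is required. Ando and Li (2014), Xie, Yan and Tang (2021), Zhang (2021) and Peng (2025) require at least four.

**Assumption 2.** (i) $1/K\le\hat\pi_i\le1$ for all $i$. (ii) $\|\mu\|^2\le Kn$. (iii) Each $X_s^\top\hat WX_s$ is nonsingular, and $h^s_{ii}\le Kp_s/n$ for all $i$ and $s$.

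Assumption 2(i) does not ask that $\hat\pi_i$ be consistent. Assumption 2(iii) is the leverage condition of Li (1987). It follows from its unweighted version whenever $X_s^\top\hat WX_s\succeq cX_s^\top X_s$ for a constant $c>0$.

**Assumption 3.** (i) $r/n\to0$. (ii) $S\lambda_1/\xi_n\to0$. (iii) $\xi_n\ge(1+\eta)\bar\sigma^2\Psi$ for some fixed $\eta>0$.

Assumption 3(iii) can be read as follows. An oracle that tunes $S$ weights after seeing the errors may cancel the noise in about $S$ directions. The variance of the averaged fit in any $S$ orthogonal directions is at most $\bar\sigma^2\Psi$. The assumption asks that some risk remain beyond this amount.

**Theorem 1.** Suppose that Assumptions 1–3 hold. Then $\xi_n/\ell_n=O_p(1)$ and
$$
\frac{L(\hat\omega)}{\inf_{\omega\in\mathcal W}L(\omega)}=1+O_p\Big(\sqrt{r/n}+\sqrt{S\lambda_1/\xi_n}\Big)=1+o_p(1).
$$
If $\lambda_1\sum_sp_s/\xi_n\to0$, then Assumption 1(ii) may be dropped.

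Theorem 1 shows that, under Assumptions 1, 2 and 3(i), each of the following is sufficient:

- $\xi_n\to\infty$ and $\xi_n\ge(1+\eta)\bar\sigma^2S^3$, whatever the overlap among the models;
- $\xi_n/S^2\to\infty$, if all but a fixed number of the $\lambda_j$ are bounded, which allows a shared intercept;
- $\xi_n/S\to\infty$, if $\lambda_1$ is bounded, as for disjoint groups of covariates whose pooled weighted Gram matrix is well conditioned.

The proof of Xie, Yan and Tang uses $4G$ error moments for some $G\ge1$, a correct sparse parametric model for the selection probability, and
$$
\max_sp_s=O(n^{3/8}),\qquad S^{4G+2}n^G/\xi_n^{2G}\to0. \tag{1.1}
$$
Since $\xi_n\le R(0)=O(n)$, condition (1.1) gives $r=o(n^{5/8})$ and $\lambda_1\sum_sp_s=o(\xi_n)$. It is therefore covered by the last sentence of Theorem 1, the case in which the variance of every average is negligible against $\xi_n$. When $\xi_n\asymp n^a$, condition (1.1) fails for all $a\le1/2$ and forces $S=o(n^{a/2-1/4})$ otherwise. For every $a\in(0,1]$, the three cases above allow $S=o(n^{a/3})$, $S=o(n^{a/2})$ and $S=o(n^a)$, respectively.

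In this comparison the risk is conditional on the $\delta_i$. If it were averaged over them, (1.1) would not suffice under Assumptions 1 and 2. For example, take the single intercept model, standard normal errors, $\mu=(\sqrt n,0,\dots,0)^\top$, and true and fitted selection probabilities $1/2$. The averaged oracle risk has order $n$. On $\{\delta_1=0\}$, however, $\ell_n=0<L(\hat\omega)$ with probability bounded away from zero.

The closest recent results concern Mallows' criterion with complete data. For weights summing to one, Zhang (2021) needs $\xi_n/S^2\to\infty$; see also Peng (2025). Peng (2026), sharpening Bellec (2018), obtains an excess loss of order $S$ for such weights, with i.i.d. sub-Gaussian errors of known variance. That paper also treats unrestricted weights, using a truncated criterion and a lower bound on stable rank. These results do not cover the present problem. Here the variances are unknown and unequal, and $\|\sum_s\omega_sH_s\|$ can be as large as $S$, whereas it is at most one on the simplex.

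## 2. Properties of arbitrary weight selectors

In this section, we show that the requirements of Theorem 1 belong to the problem and not to cross-validation. Complete data with normal errors suffice for this purpose.

Fix sequences $1\le\Lambda_n\le S_n\le r_n\le n$, with $S_n$ an integer, and $x_n>0$. Let $\mathcal C_n$ be the class of all means, error laws and candidate sets satisfying the following conditions:

- $\delta_i=\hat\pi_i=1$ for all $i$, and Assumption 2 holds with $K=4$;
- the errors are i.i.d. $N(0,\sigma^2)$ with $1\le\sigma^2\le2$;
- $S\le S_n$, $\lambda_1\le\Lambda_n$, $r\le r_n$ and $\xi_n\ge\sigma^2x_n$.

A selector $\check\omega$ is a measurable function of $Y$ and the candidate models, with values in $\mathcal W$. It is *uniformly optimal* if $\sup_{\mathcal C_n}\Pr\{L(\check\omega)>(1+t)\ell_n\}\to0$ for every $t>0$.

**Theorem 2.** (i) (Sufficiency) The vector $\hat\omega$ is uniformly optimal if
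$$
r_n/n\to0,\qquad x_n/S_n\to\infty,\qquad \liminf_n \frac{x_n}{S_n\Lambda_n^2}>1 .
$$
(ii) (Necessity) Suppose that $x_n=o(n/\log n)$. If some selector is uniformly optimal, then
$$
r_n/n\to0,\qquad x_n/S_n\to\infty,\qquad \liminf_n \frac{x_n}{S_n\Lambda_n^2}\ge1 .
$$

Theorem 2 identifies the threshold $\sigma^2S_n\Lambda_n^2$, including its constant. With $\Lambda_n=S_n$ the overlap is unrestricted and the threshold is $\sigma^2S_n^3$. Thus, for $x_n=o(n/\log n)$, cross-validation is uniformly optimal whenever any selector is, except possibly when the lower limit equals one. We leave that boundary case open. The necessity concerns the class $\mathcal C_n$, and a particular candidate set may need less.

The condition $x_n/S_n\to\infty$ reflects the familiar price of aggregating $S$ estimators (Tsybakov, 2003). The third condition has a different source. We construct models whose oracle risk is nearly $\sigma^2S_n\Lambda_n^2$, while their oracle loss has order $S_n$.

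## 3. Properties under the full-sample loss

The loss $L$ involves only the respondents. We now consider $L^c(\omega)=\|\hat\mu(\omega)-\mu\|^2$, which also counts the units whose responses are missing. Let $P$ be the projection onto the span of all columns of $X_1,\dots,X_S$, and put $\bar h=\max_iP_{ii}$ and $\nu=(I-P)\mu$.

**Assumption 4.** (i) The candidate models depend only on the covariates. Given the covariates, the $\delta_i$ are independent with means $\pi_i\ge1/K$. (ii) $\bar h\log n\to0$ and $\max_i\nu_i^2/\xi_n\to0$.

Assumption 4(ii) prevents a single unit, which may be unobserved, from dominating the loss.

**Theorem 3.** Suppose that Assumptions 1–4 hold, and let $\kappa_n=\max_i(\hat\pi_i/\pi_i)/\min_i(\hat\pi_i/\pi_i)$. Then
$$
\frac{L^c(\hat\omega)}{\inf_{\omega\in\mathcal W}L^c(\omega)}\le1+\frac{(\kappa_n-1)^2}{4\kappa_n}+o_p(1).
$$
For every constant $\kappa\ge1$, there is an example with $\kappa_n=\kappa$ in which the bound is attained in the limit.

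Theorem 3 gives full-sample optimality whenever $\max_i|\hat\pi_i-\pi_i|\to0$ in probability, at any rate. It also gives the exact worst-case price of a misspecified selection model. The constant is that of the Kantorovich inequality, which is classical in the study of incorrectly weighted least squares (Bloomfield and Watson, 1975).

## 4. Proofs of the theorems

For Theorem 1, we condition on $\mathcal F$ and work along an arbitrary sequence of realizations satisfying the assumptions. The probability bounds below are uniform over realizations that satisfy the limits at a given rate, so they also hold unconditionally. The letter $C$ denotes a constant that may change between occurrences.

Delete the rows of the nonrespondents. By Assumption 2(iii), at least $n/K$ rows remain. Put $y=\hat W^{1/2}Y$, $m=\hat W^{1/2}\mu$ and $e=y-m$. Then $Ee_i^2\le\bar\sigma^2\le K^2$ and $\xi_n\le\|m\|^2\le K^2n$. Hence Assumption 3(ii) gives $S/n\to0$ and $\xi_n\to\infty$. For $v\in\mathbb R^S$, define
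$$
H(v)=\sum_sv_sH_s,\quad F(v)=\|H(v)\|_F,\quad b(v)=H(v)m-m,\quad u(v)=b(v)+H(v)e .
$$
For $\omega\in\mathcal W$ we have $L(\omega)=\|u(\omega)\|^2$ and $R(\omega)\le\|b(\omega)\|^2+\bar\sigma^2F^2(\omega)$. Since $\mathrm{tr}(H_sH_t)\ge0$ and $H(\omega)$ has rank at most $r$,
$$
\sum_s\omega_s^2p_s\le F^2(\omega),\qquad \sum_s\omega_sp_s\le\sqrt r\,F(\omega). \tag{4.1}
$$

The argument that goes back to Li (1987) shows that $L/R\to1$ uniformly. We avoid this step. Lemma 1 bounds the error of the criterion in terms of $L$ and $F^2$, and Lemma 3 then bounds $F^2$ by a constant multiple of $L$.

**Lemma 1.** Under Assumptions 1(i), 2 and 3(i), uniformly in $\omega\in\mathcal W$,
$$
\big|\mathrm{WCV}-\|e\|^2-L\big|\le O_p(1)\Big\{\sqrt{r/n}\,(L+F^2)+\sqrt{S\lambda_1}\,(L+F^2+S)^{1/2}\Big\}.
$$

**Proof.** For large $n$, $h^s_{ii}\le Kr/n\le1/2$. Let $D_s=\mathrm{diag}\{h^s_{ii}/(1-h^s_{ii})\}$. The delete-one formula gives $\hat W^{1/2}\tilde\mu_s=\tilde H_sy$, where $\tilde H_s=H_s-D_s(I-H_s)$ has zero diagonal. Moreover, $\|D_s\|\le2Kp_s/n$ and $\|\tilde H_s\|_F\le3\sqrt{p_s}$. With $\Delta=\sum_s\omega_sD_s(I-H_s)y$,
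$$
\mathrm{WCV}-\|e\|^2-L=\|\Delta\|^2-2u^\top\Delta-2e^\top(u-\Delta).
$$
By (4.1), $\|\Delta\|\le2K\|y\|\sqrt rF/n=O_p(\sqrt{r/n})F$. This bounds the first two terms.

For the third term, write
$$
e^\top(u-\Delta)=e^\top b+\sum_s\omega_sz_s,\qquad z_s=e^\top\tilde H_se-e^\top D_s(I-H_s)m .
$$
Any matrix $B$ with zero diagonal satisfies $E(e^\top Be)^2\le2\bar\sigma^4\|B\|_F^2$. Hence $Ez_s^2\le C(p_s+p_s^2/n)\le Cp_s$, and (4.1) gives
$$
\sum_s\omega_s|z_s|\le F\Big(\sum_sz_s^2/p_s\Big)^{1/2}=O_p(\sqrt S)F. \tag{4.2}
$$

Let $g$ be the projection of $e$ onto the span of $m,H_1m,\dots,H_Sm$, so that $\|g\|=O_p(\sqrt S)$. This span contains $b$, and therefore $e^\top b=g^\top u-g^\top H(\omega)e$. The first term is at most $O_p(\sqrt S)\sqrt L$ in absolute value. For the second,
$$
|g^\top H(\omega)e|\le\sum_s\omega_s\|H_sg\|\|H_se\|\le\sqrt{\lambda_1}\,\|g\|\Big(\sum_s\omega_s^2e^\top H_se\Big)^{1/2}.
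$$
The diagonal part of $e^\top H_se$ is at most $Kp_s\|e\|^2/n$. Its off-diagonal part has second moment at most $Cp_s$ and is treated as in (4.2). Thus $\sum_s\omega_s^2e^\top H_se\le O_p(1)(F^2+S)$, and the lemma follows. ∎

Part (i) of the next lemma is a standard Gaussian linearization, as in Hsu, Kakade and Zhang (2012). Part (ii) is a small-ball bound in the spirit of Rudelson and Vershynin (2015).

**Lemma 2.** Let $A$ be a matrix with columns $a_i$, and let $\zeta$ be a vector of independent uniform signs.

(i) If $\|A\|\le1$, then $E\exp(\|A\zeta\|^2/4)\le\exp(\|A\|_F^2/2)$.

(ii) If $\max_i\|a_i\|^2\le\gamma<1$, then for every vector $z$,
$$
E\exp(-\|z+A\zeta\|^2/2)\le\det(I+AA^\top)^{-(1-\gamma)/2}.
$$

(iii) Let $J>0$, and let $\chi_i$ be independent indicators with means at least $\rho>0$. There is $q_0=q_0(J,\rho)>0$ such that $\max_i\|a_i\|^2\le q_0$ implies
$$
E\det\Big(I+\sum_i\chi_ia_ia_i^\top\Big)^{-J}\le\det(I+\rho AA^\top/2)^{-J}.
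$$

**Proof.** (i) Let $g$ be an independent standard normal vector. Since $\cosh t\le e^{t^2/2}$, the expectation equals
$$
E\exp(g^\top A\zeta/\sqrt2)\le E\exp(\|A^\top g\|^2/4)=\det(I-AA^\top/2)^{-1/2}\le\exp(\|A\|_F^2/2).
$$

(ii) For $M\succeq I$, put $q=a_i^\top M^{-1}a_i\le\gamma$ and $M_+=M+a_ia_i^\top/(1-q)$. Then $M_+^{-1}=M^{-1}-M^{-1}a_ia_i^\top M^{-1}$ and $\det M_+=\det M/(1-q)$. Using $e^{-q}\le(1-q)^{1-\gamma}$, we obtain
$$
\begin{aligned}
Ee^{-(z+\zeta_ia_i)^\top M^{-1}(z+\zeta_ia_i)/2}
&=e^{-q/2}\,e^{-z^\top M^{-1}z/2}\cosh(a_i^\top M^{-1}z)\\
&\le\Big(\frac{\det M}{\det M_+}\Big)^{(1-\gamma)/2}e^{-z^\top M_+^{-1}z/2}.
\end{aligned}
$$
Start from $M=I$ and integrate the signs one at a time. The determinant ratios telescope, and the final matrix dominates $I+AA^\top$.

(iii) Comparing derivatives at zero shows that $1-\rho+\rho(1+q)^{-J}\le(1+\rho q/2)^{-J}$ on some interval $[0,q_0]$. Taking $q=a_i^\top M^{-1}a_i$ with $M\succeq I$ gives
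$$
E\det(M+\chi_ia_ia_i^\top)^{-J}\le\det(M+\rho a_ia_i^\top/2)^{-J}.
$$
Replace the $\chi_i$ by $\rho/2$ one at a time. ∎

**Lemma 3.** Suppose that Assumptions 1 and 2 hold and $(r+S)/n\to0$. Let $x\to\infty$ with $x\ge(1+\eta_0)\Psi$, where $\eta_0>0$ is fixed. For every $\alpha>0$ there is $c=c(K,\eta_0,\alpha)>0$ such that, for large $n$,
$$
\Pr\{L(\omega)\ge cF^2(\omega)\text{ for all }\omega\in\mathcal W\text{ with }F^2(\omega)\ge x\}\ge1-\alpha .
$$

**Proof.** We use a Bernoulli decomposition (see Aizenman et al., 2009), and then balance a small-ball probability against a covering number, as Rudelson and Vershynin (2009) do for rectangular random matrices.

*Step 1: extracting random signs.* Let $e'$ be an independent copy of $e$, and put $d_i=(e_i-e_i')/2$. Then $E|d_i|\ge1/(2K)$ by Jensen's inequality, and $Ed_i^2\le K^2$. For $\chi_i=1\{\tau_-\le|d_i|\le\tau_+\}$,
$$
E|d_i|\le\tau_-+\tau_+E\chi_i+K^2/\tau_+ .
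$$
Hence there are constants $0<\tau_-<\tau_+$ and $\rho>0$, depending only on $K$, such that $E\chi_i\ge\rho$.

If $\chi_i=1$, set $e_i^\circ=(e_i+e_i')/2$ and $\zeta_i=\mathrm{sign}(d_i)$. Otherwise, set $e_i^\circ=e_i$ and let $\zeta_i$ be a fresh uniform sign. With $T=\mathrm{diag}(\chi_i|d_i|)$, we have $e=e^\circ+T\zeta$. Since $e_i$ and $e_i'$ are exchangeable, $\zeta$ consists of independent uniform signs and is independent of $(e^\circ,T)$.

*Step 2: removing the leading directions.* Put $\Lambda_*=(\Psi/S)^{1/2}$, and fix $\gamma\in(0,1/3)$ with
$$
(1-3\gamma)(1+\eta_0)\ge1+\gamma. \tag{4.3}
$$
Let $\Pi$ project onto the leading $j_0=\lfloor\gamma S\rfloor$ eigenvectors of $\bar H$, and put $A(v)=(I-\Pi)H(v)/\Lambda_*$. Note that $\lambda_{j_0+1}\le\Lambda_*/\sqrt\gamma$.

Let $\|v\|_\infty\le1$. The Cauchy–Schwarz inequality gives $|a^\top H(v)z|^2\le(a^\top\bar Ha)(z^\top\bar Hz)$ for all $a$ and $z$. Taking unit vectors $a$ in the range of $I-\Pi$ yields
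$$
\|A(v)z\|^2\le z^\top\bar Hz/(\sqrt\gamma\,\Lambda_*). \tag{4.4}
$$
We draw three consequences from (4.4).

(a) We have $\|A(v)(I-\Pi)\|^2\le1/\gamma$.

(b) We have $\bar H_{ii}\le K\,\mathrm{tr}(\bar H)/n$. Also $\mathrm{tr}(\bar H)\le(S+r)\Lambda_*$, because $\sum_{j\le S}\lambda_j\le S\Lambda_*$ and $\lambda_j\le\Lambda_*$ for $j>S$. So every column of $A(v)$ has squared length at most $K(S+r)/(n\sqrt\gamma)$, which tends to zero.

(c) We have $E\sup_{\|v\|_\infty\le1}\|A(v)\Pi T\zeta\|^2\le\tau_+^2S/\sqrt\gamma$. So this supremum is at most $CS$ on an event $\mathcal G_0$ of probability at least $1-\alpha/2$.

*Step 3: a determinant bound.* Let $k$ be one of the numbers $2^lx/\Lambda_*^2$, $l=0,1,\dots$, so that $k\ge(1+\eta_0)S$. Put
$$
\mathcal W_k=\{\omega\in\mathcal W:k\le F^2(\omega)/\Lambda_*^2\le2k\},\qquad t_0=\eta_0/(1+\eta_0).
$$
For $\omega\in\mathcal W_k$, let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $H(\omega)^2/\Lambda_*^2$. Since $0\preceq H(\omega)\preceq\bar H$, we have $\sum_{j=1}^St_j\le S$. Hence $t_S\le1$ and $\sum_{j>S}t_j\ge k-S\ge t_0k$. It follows that
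$$
\sum_{j>j_0}\min(t_j/t_0,1)\ge k-j_0\ge(1-\gamma)k .
$$
Indeed, if $t_S\ge t_0$, the sum is at least $S-j_0+\sum_{j>S}t_j$. If $t_S<t_0$, it is at least $\sum_{j>S}t_j/t_0\ge k$.

The matrix $A(\omega)^\top A(\omega)$ differs from $H(\omega)^2/\Lambda_*^2$ by a matrix of rank at most $j_0$. Its $j$th eigenvalue is therefore at least $t_{j+j_0}$. By concavity, $\log(1+\beta t)\ge\min(t/t_0,1)\log(1+\beta t_0)$ for $\beta>0$. Thus
$$
\det\{I+\beta A(\omega)A(\omega)^\top\}\ge(1+\beta t_0)^{(1-\gamma)k},\qquad\omega\in\mathcal W_k. \tag{4.5}
$$

*Step 4: a Lipschitz bound.* Define the norm $|v|_0=\max\{\|v\|_\infty,F(v)/(\Lambda_*\sqrt{2k})\}$. Its unit ball contains $\mathcal W_k$. For $|v|_0\le1$, the matrix $B=\sqrt\gamma A(v)(I-\Pi)T/\tau_+$ has $\|B\|\le1$ by (a), and $\|B\|_F^2\le2k$. Lemma 2(i), applied given $T$, yields $\Pr(\|B\zeta\|^2>16k)\le e^{-3k}$.

The unit ball has a $1/2$-net with at most $5^S\le e^{2k}$ points. By linearity in $v$, there is an event $\mathcal G_k$ of probability at least $1-e^{-k}$ on which $\|B\zeta\|\le8\sqrt k$ throughout the ball. Together with (c), this gives, on $\mathcal G_0\cap\mathcal G_k$,
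$$
\|A(v)T\zeta\|\le C_1\sqrt k\,|v|_0\qquad\text{for all }v\in\mathbb R^S. \tag{4.6}
$$

*Step 5: covering.* Fix $\epsilon\in(0,1)$. The constants below do not depend on $\epsilon$ or $k$. Write
$$
(I-\Pi)u(\omega)/\Lambda_*=\phi(\omega)+A(\omega)T\zeta,\qquad \phi(\omega)=A(\omega)(m+e^\circ)-(I-\Pi)m/\Lambda_* .
$$
Let $\mathcal U=\{\omega\in\mathcal W_k:\|\phi(\omega)\|\le(C_1+1)\sqrt k\}$. This set has diameter at most $2(C_1+1)$ in the norm
$$
|v|_1=\max\{|v|_0,\|A(v)(m+e^\circ)\|/\sqrt k\}.
$$
It therefore has an $\epsilon$-net $\mathcal N_1\subset\mathcal U$ in that norm, with at most $(C/\epsilon)^S$ points and depending only on $e^\circ$. Also take a nonrandom $\epsilon$-net $\mathcal N_0\subset\mathcal W_k$ for $|\cdot|_0$, with at most $(3/\epsilon)^S$ points. Assign to each $\omega'\in\mathcal N_1$ one point $\omega''\in\mathcal N_0$ with $|\omega'-\omega''|_0\le\epsilon$.

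Let $\mathcal B_k$ be the event that $\mathcal G_0\cap\mathcal G_k$ occurs and $L(\omega)\le\epsilon^2k\Lambda_*^2$ for some $\omega\in\mathcal W_k$. By (4.6), such an $\omega$ lies in $\mathcal U$. For a point $\omega'\in\mathcal N_1$ within $\epsilon$ of it, (4.6) then gives
$$
\|\phi(\omega')+A(\omega'')T\zeta\|\le(2+2C_1)\epsilon\sqrt k .
$$
Condition on $(e^\circ,T)$, and apply Markov's inequality and Lemma 2(ii) with the matrix $A(\omega'')T/\epsilon$. By (b), this is permitted for all large $n$, uniformly in $k$. A union bound over $\mathcal N_1$ gives
$$
\Pr(\mathcal B_k)\le e^{Ck}(C/\epsilon)^S\,E\max_{\omega\in\mathcal N_0}Z_\omega^\gamma,
$$
where
$$
Z_\omega=\det\{I+\epsilon^{-2}A(\omega)T^2A(\omega)^\top\}^{-J},\qquad J=(1-\gamma)/(2\gamma).
$$
By Jensen's inequality, $E\max_\omega Z_\omega^\gamma\le(\sum_\omega EZ_\omega)^\gamma$. Since $T^2\succeq\tau_-^2\mathrm{diag}(\chi_i)$, we can bound $EZ_\omega$ by Lemma 2(iii), again using (b), and then by (4.5). The result is
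$$
\Pr(\mathcal B_k)\le e^{Ck}(C/\epsilon)^{(1+\gamma)S}\Big(1+\frac{\rho\tau_-^2t_0}{2\epsilon^2}\Big)^{-(1-\gamma)^2k/2}\le(C\epsilon^\gamma)^k .
$$
The last step uses $(1-\gamma)^2k-(1+\gamma)S\ge\gamma k$, which follows from (4.3).

Choose $\epsilon$ with $C\epsilon^\gamma\le e^{-1}$. The assertion, with $c=\epsilon^2/2$, then fails with probability at most $\alpha/2+2\sum_{l\ge0}\exp(-2^lx/\Lambda_*^2)$. The sum tends to zero because $x/\Lambda_*^2\ge\max(S,x/S^2)\ge x^{1/3}$. ∎

**Proof of Theorem 1.** Define $\eta_0$ by $(1+\eta_0)^2=1+\eta$, and put $x=\xi_n/\{(1+\eta_0)\bar\sigma^2\}$. Then $x\ge(1+\eta_0)\Psi$. Also $x\asymp\xi_n$, since $K^{-2}\le\bar\sigma^2\le K^2$. Fix $\alpha>0$, and let $\mathcal A$ and $c$ be the event and the constant of Lemma 3. Choose a constant $c'\in(0,\eta_0/(1+\eta_0))$ with $c'\xi_n<cx$.

We claim that $\mathcal E=\mathcal A\cap\{\ell_n\le c'\xi_n\}$ has probability less than $\alpha$ for large $n$. Suppose otherwise. Let $\omega^\circ$ be the minimizer of $L$ of least norm, and consider the nonrandom vector $\bar\omega=E(\omega^\circ\mid\mathcal E)\in\mathcal W$. On $\mathcal E$ we have $F^2(\omega^\circ)\le x$, so $F^2(\bar\omega)\le x$ by convexity.

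Since $b$ is affine, $b(\bar\omega)=E\{u(\omega^\circ)-H(\omega^\circ)e\mid\mathcal E\}$. For every nonrandom unit vector $a$,
$$
E\sup_{\omega\in\mathcal W}|a^\top H(\omega)e|\le\bar\sigma\sum_s\|H_sa\|\le\bar\sigma\sqrt{S\lambda_1}.
$$
Hence $\|b(\bar\omega)\|\le\sqrt{c'\xi_n}+\alpha^{-1}\bar\sigma\sqrt{S\lambda_1}$. By Assumption 3(ii),
$$
\xi_n\le R(\bar\omega)\le\{c'+o(1)\}\xi_n+\bar\sigma^2x\le\Big\{c'+\frac1{1+\eta_0}+o(1)\Big\}\xi_n .
$$
This contradicts the choice of $c'$ and proves the claim.

The event $\mathcal A\setminus\mathcal E$ thus has probability at least $1-2\alpha$. On it, every $\omega\in\mathcal W$ satisfies $L(\omega)\ge c'\xi_n$ and
$$
F^2(\omega)+S\le x+L(\omega)/c+S\le CL(\omega).
$$
As $\alpha$ is arbitrary, $\xi_n/\ell_n=O_p(1)$, and Lemma 1 gives
$$
\Delta_n:=\sup_{\omega\in\mathcal W}\frac{|\mathrm{WCV}(\omega)-\|e\|^2-L(\omega)|}{L(\omega)}=O_p\Big(\sqrt{r/n}+\sqrt{S\lambda_1/\xi_n}\Big).
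$$
The definition of $\hat\omega$ gives $(1-\Delta_n)L(\hat\omega)\le(1+\Delta_n)\ell_n$, which is the stated bound.

For the last assertion, take $x=\lambda_1\sum_sp_s=o(\xi_n)$ instead. Then $F^2(\omega)\le x$ throughout $\mathcal W$. The same argument applies with $\mathcal A$ equal to the whole sample space, and Lemma 3 is not needed. ∎

**Proof of Theorem 2.** For (i), every member of $\mathcal C_n$ satisfies $\xi_n/(\bar\sigma^2\Psi)\ge x_n/(S_n\Lambda_n^2)$ and
$$
S\lambda_1/\xi_n\le(S_n\Lambda_n^2/x_n)^{1/2}(S_n/x_n)^{1/2}\to0 .
$$
So Theorem 1 applies along every sequence of members, which is uniform optimality.

For (ii), we suppose that one of the three conditions fails along a subsequence. It suffices to draw $\mu$ from a prior and to show that, with probability bounded away from zero, the configuration lies in $\mathcal C_n$ and $L(\check\omega)>(1+t)\ell_n$ for a fixed $t>0$.

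Let $f_0,\dots,f_{n-1}$ be the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/n}$ in absolute value. Each model below lies in the span of at most $p_s+1$ of these vectors. Its leverages are therefore at most $4p_s/n$.

*Case 1: $r_n\ge cn$ for some $c\in(0,1/2]$.* Use one model, spanned by $\lfloor cn\rfloor$ basis vectors. For $\tau\in\{1,2\}$, let $\mu\sim N(0,\tau I)$ and $\sigma^2=3-\tau$. Under both priors $Y\sim N(0,3I)$. With probability tending to one, $\|\mu\|^2\le4n$ and $\xi_n\ge\|(I-H_1)\mu\|^2\ge n/4$, so the configuration lies in $\mathcal C_n$. Uniformly in $\omega\in[0,1]$,
$$
L(\omega)/n=\tau-c\tau^2/3+3c(\omega-\tau/3)^2+o_p(1).
$$
The law of $\check\omega$ does not depend on $\tau$. For one value of $\tau$, therefore, $|\check\omega-\tau/3|\ge1/6$ with probability at least $1/2$. The selector is not uniformly optimal.

In the remaining cases we may assume $r_n=o(n)$. We take $\sigma=1$ and write $S$ for $S_n$.

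*Case 2: $x_n\le CS$.* Let $H_s=f_sf_s^\top$ for $1\le s\le S$, and let $\mu=\sqrt{x_n}f_0+\sum_s\theta_sf_s$ with independent standard normal $\theta_s$. With $y_s=f_s^\top Y$,
$$
L(\omega)=x_n+\sum_s(\omega_sy_s-\theta_s)^2,
$$
so $\xi_n\ge x_n$. Given $Y$, we have $\theta_s\sim N(y_s/2,1/2)$.

If $|y_s|\ge2$, both intervals $y_s/2\pm[1/2,1]$ lie between $0$ and $y_s$, and one of them is at distance at least $1/2$ from $\check\omega_sy_s$. When $\theta_s$ falls in that interval, the $s$th summand has minimum zero and is at least $1/4$ at $\check\omega$. This happens with probability at least an absolute constant $c_0>0$.

The number of such indices is at most $S$ and has mean at least $c_0S$. Hence $L(\check\omega)-\ell_n\ge c_0S/8$ with probability at least $c_0/2$. By Markov's inequality, $\ell_n\le\|\mu\|^2\le C'S$ with probability at least $1-c_0/4$, for a constant $C'$. On the intersection of these events, the configuration lies in $\mathcal C_n$ and the loss ratio is bounded away from one.

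*Case 3: $x_n/S\to\infty$ and $x_n\le(1-\eta)S\Lambda_n^2$ for some $\eta\in(0,1)$.* Define $\Lambda\le\Lambda_n$ by $x_n=(1-\eta)S\Lambda^2$. Then $\Lambda\to\infty$, $\Lambda\le S$ and
$$
\Lambda\sqrt{\log n}=o(\sqrt{n/S}). \tag{4.7}
$$
Fix an integer $q\ge2$ such that $w=1-1/q$ satisfies $w^3>1-\eta$. Put $B=\lfloor S/q\rfloor$, $J=\lfloor\Lambda/q\rfloor$ and $d=(q-1)B$.

Divide $f_1,\dots,f_d$ into $B$ blocks of size $q-1$. Let $\Pi_k$ project onto the span of block $k$, and put $\Pi=\sum_k\Pi_k$. In that span, take unit vectors $v_{k1},\dots,v_{kq}$ forming a regular simplex, so that
$$
\sum_jv_{kj}=0,\qquad w\sum_jv_{kj}v_{kj}^\top=\Pi_k. \tag{4.8}
$$
Put $Q_k=\Pi_k+\dots+\Pi_{k+J-1}$, with indices modulo $B$. For each of the $qB\le S$ pairs $s=(k,j)$, define
$$
H_s=Q_k-v_sv_s^\top+a_sa_s^\top,\qquad a_s=(1-1/d)^{1/2}v_s+d^{-1/2}f_0 .
$$
This is a projection of rank $J(q-1)$. By (4.8),
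$$
\bar H=\{qJ-1/(wd)\}\Pi+w^{-1}f_0f_0^\top .
$$
Thus $\lambda_1\le\Lambda$ for large $n$, and $r=d+1\le S\le r_n$.

Let
$$
\mu=\sqrt nf_0+\theta+\sqrt Sf_{d+1},\qquad\theta\sim N(0,\Pi),
$$
and put $z=\Pi Y$ and $y_0=f_0^\top Y$. With probability tending to one, $\|\mu\|^2\le4n$, and $|y_0-\sqrt n|$, $\max_k\|\Pi_k\theta\|$ and $\max_k\|\Pi_kz\|$ are at most $C\sqrt{\log n}$. We evaluate the two oracles on this event.

First consider the oracle risk. By (4.7), $f_0^\top H_s\mu=\{1+o(1)\}\sqrt n/d$ uniformly in $s$. If $R(\omega)\le S\Lambda^2=o(n)$, the bias along $f_0$ is $o(\sqrt n)$, which forces $\sum_s\omega_s=\{1+o(1)\}d$. By (4.1),
$$
R(\omega)\ge F^2(\omega)\ge\frac{J^2(q-1)^2(\sum_s\omega_s)^2}{d+1}=\{1+o(1)\}w^3S\Lambda^2>x_n .
$$
Hence $\xi_n\ge x_n$, and the configuration lies in $\mathcal C_n$.

Next consider the oracle loss. We have $H_sY=Q_kz+\alpha_sv_s+\beta_sf_0$, where, uniformly in $s$,
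$$
\alpha_s=\frac{\sqrt{d-1}\,y_0-v_s^\top z}{d}=\{1+o(1)\}\sqrt{n/d},\qquad \beta_s=\frac{a_s^\top Y}{\sqrt d}=\{1+o(1)\}\frac{\sqrt n}{d}.
$$
For $|t-w|\le1/(2q)$, put $g_k=\Pi_k(\theta-tqJz)$ and
$$
\omega_{kj}(t)=(c_k+wv_{kj}^\top g_k)/\alpha_{kj},
$$
where $c_k$ is chosen so that $\sum_j\omega_{kj}(t)=qt$. These weights are affine in $t$. By (4.7), they equal $t+o(1)$ uniformly, so they lie in $[0,1]$ for large $n$. By (4.8),
$$
\Pi H\{\omega(t)\}Y=tqJz+\sum_kg_k=\theta .
$$
Moreover, $f_0^\top H\{\omega(t)\}Y=\{1+o(1)\}\sqrt n\,t/w$ uniformly in $t$. By continuity, it equals $\sqrt n$ for some admissible $t$. The only remaining error is $\sqrt Sf_{d+1}$, which is orthogonal to all the models. Hence $\ell_n=S$.

Finally, given $Y$, we have $\theta\sim N(z/2,\Pi/2)$. For any selector, $2\|\Pi\hat\mu(\check\omega)-\theta\|^2$ is therefore conditionally noncentral $\chi^2_d$, and it exceeds $d/2$ with probability tending to one. Thus $L(\check\omega)\ge S+d/4\ge(10/9)\ell_n$ with probability tending to one. ∎

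**Proof of Theorem 3.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $Z_i$ are independent, centered, symmetric $n\times n$ matrices with $\|Z_i\|\le M$ and $\|\sum_iEZ_i^2\|\le V$, then
$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2n\exp\{-t^2/(2V+2Mt/3)\}.
$$
Let $D=\mathrm{diag}(\delta_i/\pi_i-1)$, and condition on the covariates. The inequality applies to $PDP$ with $M=V=K\bar h$, so $\|PDP\|=o_p(1)$. Also,
$$
E\|PD\nu\|^2\le K\bar h\|\nu\|^2,\qquad E(\nu^\top D\nu)^2\le K\|\nu\|_\infty^2\|\nu\|^2 .
$$

For every $\omega$, we can write $\hat\mu(\omega)-\mu=z-\nu$ with $z$ in the range of $P$. Hence $L^c(\omega)=\|z\|^2+\|\nu\|^2$, and $L^c(\omega)\ge\ell_n/K$. Put $L^\pi(\omega)=\sum_i(\delta_i/\pi_i)\{\hat\mu_i(\omega)-\mu_i\}^2$. Expanding $L^\pi-L^c=(z-\nu)^\top D(z-\nu)$ and using $\xi_n/\ell_n=O_p(1)$ gives
$$
\sup_{\omega\in\mathcal W}\Big|\frac{L^\pi(\omega)}{L^c(\omega)}-1\Big|\le o_p(1)+O_p\big(\|\nu\|_\infty/\sqrt{\ell_n}\big)=o_p(1).
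$$
It thus suffices to prove the bound for $L^\pi(\omega)=u(\omega)^\top\Gamma u(\omega)$. Here $\Gamma=\mathrm{diag}(\hat\pi_i/\pi_i)$, restricted to the respondents, has condition number at most $\kappa_n\le K^2$.

Let $u_0$ be the point of least norm in the convex set $u(\mathcal W)$. Every $u$ in this set satisfies $u^\top u_0\ge\|u_0\|^2$, and therefore $\|u_0\|^4\le(u^\top\Gamma u)(u_0^\top\Gamma^{-1}u_0)$. By the Kantorovich inequality,
$$
\frac{u_0^\top\Gamma u_0}{u^\top\Gamma u}\le\frac{(u_0^\top\Gamma u_0)(u_0^\top\Gamma^{-1}u_0)}{\|u_0\|^4}\le\frac{(1+\kappa_n)^2}{4\kappa_n}.
$$
Convexity and Theorem 1 also give $\|u(\hat\omega)-u_0\|^2\le L(\hat\omega)-\ell_n=o_p(\|u_0\|^2)$. Hence $L^\pi(\hat\omega)=\{1+o_p(1)\}u_0^\top\Gamma u_0$, and the bound follows.

For attainment, take the single intercept model, standard normal errors and $\hat\pi_i=1$. Let $\mu_i=\pi_i=1$ for an asymptotic fraction $1/(1+\kappa)$ of the units, and let $\mu_i=0$ and $\pi_i=1/\kappa$ for the rest. The respondents' mean tends to $1/2$, and Theorem 1 gives $\hat\omega\to1$ in probability. Hence $L^c(\hat\omega)/n\to1/4$. The best fitted value for the full sample tends to $1/(1+\kappa)$, with $\inf_{\mathcal W} L^c/n\to\kappa/(1+\kappa)^2$. The ratio therefore tends to $(1+\kappa)^2/(4\kappa)$. ∎
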